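# Optimal limit bounds of stochastic approximation consensus algorithms on grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitable step size, the stochastic approximation consensus algorithm has mean square consensus error $O(1/t)$. We ask how small the constant in this rate can be made on a given communication graph. The link noises are uncorrelated with unit variance, and every directed link may use its own deterministic, nonnegative, time-varying gain. On the grid of side $n$ and fixed dimension $d\ge2$, the optimal constant has order $n^{5/2}$ for $d=2$, $n^3(\ln n)^{3/2}$ for $d=3$, and $n^d$ for $d\ge4$. Fixed leader-following weights with step size $1/(t+1)$ attain these orders, whereas fixed symmetric weights give $\Omega(n^{d+2})$. For $d=1$ the optimum is determined within a factor $O(\ln^2 n)$. Hence the plane is the only dimension in which the optimum exceeds the effective resistance bound by a power of $n$.

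**Keywords:** Consensus; Sensor network; Stochastic approximation; Weight design; Effective resistance

## 1. Introduction

Stochastic approximation (SA) consensus algorithms suppress communication noise by means of decreasing step sizes, and their convergence conditions are well understood [1,2]. Tang and Li [3] gave conditions for the mean square rate $O(1/t)$ and bounded its constant by graph parameters, with a view to designing step sizes and networks. The constant can be large. On the $d$-dimensional grid of side $n$ with equal weights, their bound has order $n^{d+4}$ at the best step size. The covariance bound of Rajagopal and Wainwright [4] gives $n^4\ln n$ for $d=2$ and $n^{d+2}$ for $d\ge3$. Noorshams and Wainwright [5] reduced the dependence of the averaging time on the graph to its diameter, using a different algorithm with routing and auxiliary variables.

Weights have been optimized for other criteria. Xiao et al. [6] minimized the steady-state deviation over symmetric weights, and Bamieh et al. [7] found dimension-dependent limitations for spatially invariant feedback. Lin et al. [8] showed that asymmetric, spatially varying gains improve the coherence of one-dimensional formations. Hao and Barooah [9] used asymmetric weights to accelerate noiseless consensus on lattices. For centralized estimation from noisy relative measurements, the optimal linear unbiased error is given by effective resistances [10].

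These results leave open a question suggested by [3]: *what is the smallest limit bound that the SA algorithm itself can have on a given graph, and does it reach the effective resistance bound?* We consider deterministic nonnegative gains and uncorrelated unit-variance noises, and obtain three results.

- On a connected graph with $N$ nodes, maximum degree $\Delta$ and mean distance $\bar D$, the limit bound is at least $\sqrt{N\bar D^3}/(26\Delta)$. This holds even if each link has its own time-varying gain.
- On grids of dimension $d\ge2$, the optimal limit bound per node has order $\sqrt n$ for $d=2$, $(\ln n)^{3/2}$ for $d=3$, and $1$ for $d\ge4$. Among these grids, the order of the resistance bound is attainable exactly when $d\ge4$.
- Fixed symmetric weights on grids give $\Omega(n^2)$ per node. On the path, leader-following weights come within a factor $O(\ln^2n)$ of the resistance bound.

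Unlike [3,4], we optimize over the gains and prove matching lower bounds. The constructions borrow several known devices: fat-trees [11], the H-tree of circuit layout, flows generated by Pólya's urn [12], and diagonalization by orthogonal polynomials [13]. Gains modulated by the 2-adic valuation appear as a time schedule in [14]; here the modulation is in space.

Section 2 states the problem and Section 3 the results. Section 4 gives an example and Section 5 concludes. All proofs are in the Appendix.

We write $\mathbf 1$ for the vector of ones, $e_i$ for a coordinate vector, $\|\cdot\|_F$ for the Frobenius norm, and $\nu(k)$ for the exponent of 2 in an integer $k\ne0$. The notation $f\lesssim g$ means $f=O(g)$. In estimates on grids, the implied constants depend only on $d$.

## 2. Problem formulation

Let $\mathcal G$ be an undirected graph of available links, with $N\ge2$ nodes, neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Let $L_{\mathcal G}$ be its unweighted Laplacian, $L_{\mathcal G}^+$ the pseudoinverse, and $\bar D=N^{-2}\sum_{i,j}\operatorname{dist}(i,j)$. The algorithm is

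$$x_i(t+1)=x_i(t)+\sum_{j\in\mathcal N_i}g_{ij}(t)\big(x_j(t)+\omega_{ji}(t)-x_i(t)\big),\qquad t\ge0. \tag{1}$$

The algorithm of [3] is the case $g_{ij}(t)=a(t)a_{ij}$.

Put $X(t)=(x_i(t))_i$, $\Pi=I-\mathbf 1\mathbf 1^T/N$ and $\delta(t)=\Pi X(t)$. The *limit bound* of the gains $g$ is

$$\Gamma(g)=\limsup_{t\to\infty}\,tE\|\delta(t)\|^2 .$$

The limit in $t$ is always taken on a fixed graph. Since $\|X-c\mathbf 1\|\ge\|\Pi X\|$ for every $c$, lower bounds on $\Gamma(g)$ also apply to the error of [3], which is centered at a weighted mean.

## 3. Main results

We use the following assumptions.

1. **Topology:**
   - (A1a) $\mathcal G$ is connected.
   - (A1b) $\mathcal G$ is the nearest-neighbor grid $\{0,\dots,n-1\}^d$.
2. **Gains:**
   - (A2a) The $g_{ij}(t)$ are deterministic and nonnegative.
   - (A2b) $g_{ij}(t)=a(t)a_{ij}$, with deterministic $a(t)>0$ and $a_{ij}\ge0$.
   - (A2c) (A2b) holds and $a_{ij}=a_{ji}$.
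3. **Noises and initial states:**
   - (A3) The $\omega_{ji}(t)$ have mean zero and variance one, and are uncorrelated across directed links and times. The initial states are deterministic and pairwise distinct.

Distinct initial states are needed only for the lower bounds. They exclude nodes that agree from the start and never update.

### 3.1. Lower bounds on general graphs

**Theorem 3.1.** *Under (A1a), (A2a) and (A3),*

$$\Gamma(g)\ge\max\Big\{\frac12\operatorname{tr}L_{\mathcal G}^+,\ \frac{\sqrt{N\bar D^3}}{26\Delta}\Big\}. \tag{2}$$

**Remark 3.1.** The first term is the familiar resistance bound [10]. On grids it has order $n^2$ for $d=1$, $n^2\ln n$ for $d=2$, and $n^d$ for $d\ge3$. The second term arises because each node uses one variable both as its estimate and as a relay. Long-range transport requires large gains, and a node with a large gain is itself noisy.

### 3.2. Optimal limit bounds on grids

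Define $\gamma_2(n)=\sqrt n$, $\gamma_3(n)=(\ln n)^{3/2}$, and $\gamma_d(n)=1$ for $d\ge4$.

**Theorem 3.2.** *Suppose that (A1b) and (A3) hold, with $d\ge2$ fixed and $n\to\infty$.*

*(i) Uniformly over gains satisfying (A2a), $\Gamma(g)=\Omega(n^d\gamma_d(n))$.*

*(ii) There are a node $o$ and weights $a_{ij}\ge0$, with $a_{oj}=0$ for all $j$, such that the gains $g_{ij}(t)=a_{ij}/(t+1)$ give*

$$\lim_{t\to\infty}tE\|X(t)-x_o(0)\mathbf 1\|^2=O(n^d\gamma_d(n)).$$

*Consequently, $\inf_g\Gamma(g)=\Theta(n^d\gamma_d(n))$ under either (A2a) or (A2b).*

**Remark 3.2.** The ratio of the optimum to the resistance bound has order $\sqrt n/\ln n$ for $d=2$, $(\ln n)^{3/2}$ for $d=3$, and $1$ for $d\ge4$. In these dimensions, separate schedules for the links improve on a common step size by at most a constant factor.

**Remark 3.3.** The limit in (ii) is the leader's state. Under (A2a) it can be made arbitrarily close to the initial average in mean square, with the same limit bound. First use the gain $\varepsilon$ on every link for $\lceil s/\varepsilon\rceil$ steps. As $\varepsilon\to0$, the resulting state tends to $e^{-sL_{\mathcal G}}X(0)$ in mean square. Choose $s$ large and $\varepsilon$ small, and then switch to the gains in (ii).

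The last theorem treats symmetric weights and the path.

**Theorem 3.3.** *Suppose that (A1b) and (A3) hold.*

*(i) Under (A2c), $\Gamma(g)\ge n^d(n^2-1)/(432d)$.*

*(ii) If $d=1$, then $\inf_g\Gamma(g)$ is $\Omega(n^2)$ and $O(n^2\ln^2n)$ under either (A2a) or (A2b).*

## 4. Numerical example

**Example 4.1.** On a path of three nodes, let node 3 be the leader. Node 2 follows it with gain $b/(t+1)$, where $b\ge1$, and node 1 follows node 2 with gain $1/(t+1)$. Solving the Lyapunov equation in the proof of Lemma A.3 gives

$$\lim tE(x_2-x_3)^2=\frac{b^2}{2b-1},\qquad \lim tE(x_1-x_3)^2=2+\frac1{2b-1}.$$

| $b$ | node 2 | node 1 |
|---|---|---|
| 1 | 1 | 3 |
| 2 | 4/3 | 7/3 |
| 5 | 25/9 | 19/9 |

The resistances to the leader are 1 and 2. Node 1 approaches its resistance only as the error of its relay diverges. Theorem 3.1 quantifies this conflict on a whole network.

## 5. Conclusions

For deterministic nonnegative gains and uncorrelated unit-variance noises, we have found the order of the optimal limit bound on grids of every dimension $d\ge2$. On the path, a factor $\ln^2n$ remains between our bounds. The weights use knowledge of the grid, and transients have not been estimated. It is also open whether negative or data-dependent gains can improve the planar exponent $5/2$.

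## Appendix

Let $L(t)$ be the Laplacian of the gains $g_{ij}(t)$, and let $\Phi(T,t)=(I-L(T-1))\cdots(I-L(t))$, with $\Phi(T,T)=I$. Put

$$c_j(t)=\sum_kg_{jk}(t),\qquad q_j(t)=\sum_kg_{jk}^2(t)\ge \frac{c_j^2(t)}{\Delta},\qquad C(t)=\sum_jc_j(t).$$

The covariance $V(t)$ of $\delta(t)$, viewed as an operator on $\mathbf 1^\perp$, satisfies

$$V(t+1)=B(t)V(t)B(t)^T+\Pi Q(t)\Pi, \tag{A.1}$$

where $B(t)=\Pi(I-L(t))$ and $Q(t)=\operatorname{diag}(q_j(t))$.

**Lemma A.1.** *Assume (A1a), (A2a), (A3) and $\Gamma(g)<F<\infty$. Then $C(t)\to0$, and there is $t_0\ge1$ such that $I-L(t)$ is stochastic and $V(t)$ is positive definite for $t\ge t_0$. Moreover, as $T\to\infty$, we have $\Pi\Phi(T,t_0)\to0$ and*

$$\sum_{t<T}C(t)\le12\Delta F\ln T+O(1). \tag{A.2}$$

**Proof.** By (A.1), $\operatorname{tr}V(t+1)\ge\frac12\sum_jq_j(t)$. Hence $C(t)\to0$, and $I-L(t)$ is eventually stochastic.

Suppose that $\mu\perp\mathbf 1$ and $\mu^TX(t)$ has zero variance. Then $\mu_jq_j(t-1)=0$ for every $j$, so $\mu^TX(t)=\mu^TX(t-1)$. By induction, $\mu$ is supported on nodes that have not updated before time $t$. Two nodes that never update keep distinct states, which contradicts $\Gamma(g)<\infty$. For large $t$, the support of $\mu$ therefore has at most one element, and $\mu=0$. This proves positive definiteness.

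The inequality $\operatorname{tr}V(T)\ge\lambda_{\min}(V(t_0))\|\Pi\Phi(T,t_0)\|_F^2$ now gives $\Pi\Phi(T,t_0)\to0$.

Put $u_j=\Pi e_j$, so that $\|u_j\|^2\ge1/2$ and $\sum_ju_j^TVu_j=\operatorname{tr}V$. For large $t$, concavity of $\ln\det$ and two applications of Cauchy–Schwarz give

$$\ln\frac{\det V(t+1)}{\det(B(t)V(t)B(t)^T)}\ge\sum_jq_j(t)\,u_j^TV(t+1)^{-1}u_j\ge\frac1{4\Delta}\sum_j\frac{c_j^2(t)}{u_j^TV(t+1)u_j}\ge\frac{tC^2(t)}{4\Delta F}.$$

The last expression is at least $6C(t)-36\Delta F/t$. Also $\det B(t)=\det(I-L(t))=1-C(t)+O(C^2(t))$, so eventually $2\ln\det B(t)\ge-3C(t)$. Thus

$$\ln\det V(t+1)-\ln\det V(t)\ge3C(t)-36\Delta F/t.$$

Since $\ln\det V(t)$ is bounded above, summation proves (A.2). ∎

**Lemma A.2.** *Assume (A1a), (A2a) and (A3). For each node $i$, let $f_i$ be a real function on the nodes, and put*

$$\rho=\frac1N\sum_i|(\Pi f_i)(i)|,\qquad \nabla_{ij}=\max_{k\in\mathcal N_j}|f_i(j)-f_i(k)|.$$

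*If $W>0$ and $\sum_i\nabla_{ij}^2\,1_{\{\nabla_{ij}>\varepsilon\}}\le W/\varepsilon$ for all $j$ and all $\varepsilon>0$, then*

$$\Gamma(g)\ge\frac N{26\Delta}\sqrt{\rho^3/W}.$$

**Proof.** We may assume $\Gamma(g)<F<\infty$. Fix a large $T$ and put $\mu_{ij}(t)=[\Pi\Phi(T,t+1)]_{ij}$. Sums over $t$ below run over $t_0\le t<T$. Stochasticity and (A3) give

$$\sum_j|\mu_{ij}(t)|\le2,\qquad \sum_{t,j}\mu_{ij}^2(t)q_j(t)\le E\delta_i^2(T). \tag{A.3}$$

We have $\Phi(T,t+1)-\Phi(T,t)=\Phi(T,t+1)L(t)$. Telescoping and Lemma A.1 show that, for every fixed function $f$,

$$(\Pi f)(i)=\sum_{t,j,k}\mu_{ij}(t)g_{jk}(t)(f(j)-f(k))+o(1). \tag{A.4}$$

For $m,c,s\ge0$ and $\alpha,\beta>0$,

$$mcs\le\alpha Tm^2c^2+\frac{\beta m}{\sqrt{tT}}+\frac{s^2}{4\alpha T}\,1_{\{cs>\beta/\sqrt{tT}\}}.$$

Indeed, the middle term suffices when the indicator vanishes, and the other two suffice otherwise. Apply this with $m=|\mu_{ij}(t)|$, $c=c_j(t)$ and $s=\nabla_{ij}$. Summing over $i,j,t$, and using (A.3), (A.4) and the hypothesis on $W$, we obtain

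$$\rho\le\frac{\alpha\Delta F}N+4\beta+\frac{W S(T)}{4\alpha\beta N}+o(1),\qquad S(T)=\sum_t\sqrt{t/T}\,C(t).$$

Since $\sum_{T>t}T^{-3/2}\le2t^{-1/2}$, we have $\sum_{T\le T'}S(T)/T\le2\sum_{t<T'}C(t)$. Hence (A.2) implies $\liminf S(T)\le24\Delta F$, and

$$\rho\le\frac{\alpha\Delta F}N+4\beta+\frac{6W\Delta F}{\alpha\beta N}.$$

Minimizing over $\alpha$ and $\beta$ gives $\rho^3\le648W\Delta^2F^2/N^2$. Let $F\downarrow\Gamma(g)$. ∎

For the upper bounds, a *design* is an acyclic random walk on a finite set, stopped at a root $o$ that it reaches from every state, together with a rate $c_i>0$ for each state. Denote its transition probabilities by $P(i,j)$. Paths include both endpoints and use only transitions of positive probability. Let $h(i,j)$ be the probability that the walk from $i$ visits $j$, with $h(i,i)=1$. Define

$$\tau=\max_{\text{paths }\sigma}\sum_{z\in\sigma}\frac1{c_z},\qquad \kappa(i,j)=\max_{\sigma:\,i\to j}\ \min_{z\in\sigma}c_z,\qquad \Psi=\sum_{i,j:\,h(i,j)>0}h(i,j)^2\kappa(i,j).$$

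**Lemma A.3.** *Assume (A3), and consider a design on the nodes of $\mathcal G$ that moves along edges. Take $g_{ij}(t)=\tau c_iP(i,j)/(t+1)$ for $i\ne o$, and $g_{oj}(t)=0$. Then $\lim tE\|X(t)-x_o(0)\mathbf 1\|^2$ exists, does not depend on $X(0)$, and is at most $4\tau\Psi$.*

**Proof.** Multiplying all rates by $\tau$, we may assume $\tau=1$, so that every $c_i\ge1$. Let $\tilde L$ be the Laplacian of the weights $c_iP(i,j)$ with row and column $o$ removed. It is triangular in a suitable order, with diagonal entries $c_i$. Let $Q=\operatorname{diag}(c_j^2\sum_kP(j,k)^2)$.

Put $\eta=(x_i-x_o)_{i\ne o}$ and $Y(t)=(t+1)E\eta(t)\eta(t)^T$. With $a=1/(t+1)$,

$$Y(t+1)=Y(t)+a\big(Q-\mathcal LY(t)\big)+O\big(a^2(1+\|Y(t)\|)\big),\qquad \mathcal LY=\tilde LY+Y\tilde L^T-Y.$$

The eigenvalues of $\mathcal L$ are at least 1. In a suitable norm, $\|I-a\mathcal L\|\le1-a/2$ for small $a$, so $Y(t)\to\mathcal L^{-1}Q$. Moreover,

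$$\operatorname{tr}\mathcal L^{-1}Q=\int_0^\infty e^r\operatorname{tr}\big(e^{-r\tilde L}Qe^{-r\tilde L^T}\big)dr\le\sum_{i,j}\int_0^\infty\big(e^{r/2}c_j[e^{-r\tilde L}]_{ij}\big)^2dr.$$

The path expansion of a continuous-time Markov chain gives

$$e^{r/2}c_j[e^{-r\tilde L}]_{ij}=\sum_{\sigma:\,i\to j}P(\sigma)f_\sigma(r),$$

where $P(\sigma)$ is the product of the transition probabilities along $\sigma$, and $f_\sigma$ is the convolution of the functions $c_ze^{-(c_z-1/2)r}$, $z\in\sigma$.

The $L^1$ norms of these functions are $(1-1/(2c_z))^{-1}$, and their product is at most 2 because $\tau=1$. Their squared $L^2$ norms are $c_z^2/(2c_z-1)\le c_z$. Young's inequality gives $\|f_\sigma\|_2^2\le4\min_{z\in\sigma}c_z$. Since $\sum_\sigma P(\sigma)=h(i,j)$, Minkowski's inequality completes the proof. ∎

We will spread the walk over parallel lanes by urn steps. The kernel $P_A^+$ from $\{1,\dots,A\}$ to $\{1,\dots,A+1\}$ sends $u$ to $u+1$ with probability $u/(A+1)$, and otherwise to $u$. The kernel $P_A^-$ in the opposite direction sends $u$ to $u-1$ with probability $(u-1)/A$, and otherwise to $u$. Both carry the uniform distribution to the uniform distribution.

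**Lemma A.4.** *Let $A_k$ be positive integers with $|A_{k+1}-A_k|=1$, and let $P_k$ be the corresponding urn kernels. Put $R_{kl}=\|P_k\cdots P_{l-1}\|_F^2$, with $R_{kk}=A_k$, and $\theta=\sum_{s=k}^{l-1}(A_sA_{s+1})^{-1}$. For $l>k$, we have $R_{kl}\le A_k$ and*

$$R_{kl}\le\frac{A_k}{A_l}(1+\theta^{-1/2})\le A_k\big((l-k)^{-1/2}+2A_l^{-1/2}\big). \tag{A.5}$$

**Proof.** The rows are probability vectors, so $R_{kl}\le A_k$.

The operators $P_A^\pm$ are adjoint with respect to the uniform probability measures. Neither raises the degree of a polynomial, and in degree $j$ they multiply the leading coefficient by $1+j/(A+1)$ and $1-j/A$, respectively. They are therefore diagonal in the orthonormal polynomial bases. The squared diagonal entries are

$$\Big(1+\frac j{A+1}\Big)\Big(1-\frac jA\Big)=1-\frac{j(j+1)}{A(A+1)},\qquad 0\le j<A.$$

For these measures, the squared Hilbert–Schmidt norm of $P_k\cdots P_{l-1}$ is $(A_l/A_k)R_{kl}$. It is thus at most $\sum_{j\ge0}e^{-j^2\theta}\le1+\theta^{-1/2}$.

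Finally, $A_s\le A_l+l-s$ gives $\theta\ge 1/A_l-1/(A_l+l-k)$. This yields the second inequality in (A.5). ∎

Now let $d\ge2$. Consider a rooted tree of bounded degree whose vertices have heights $1,\dots,K$, where $K\lesssim n$. The root is the only vertex of height $K$, each parent is one higher than its children, and there are $O(n^d/k^d)$ vertices of height $k$. Let $\mathcal Z$ be a set of odd heights that contains $1$ and $K$ and has $O(1)$ elements in each interval $[k,2k]$. For $d\ge3$, take $\mathcal Z=\{1,K\}$. Choose the following parameters.

| | $p$ | $w_k$ | $\zeta_k$ | $b_k$ |
|---|---|---|---|---|
| $d=2$ | 1 | $\sqrt k$ | $(1+\operatorname{dist}(k,\mathcal Z))^{1/2}$ | $\min(k,n/k)^{1/8}$ |
| $d=3$ | 1 | $\max(\sqrt k,k/\sqrt{\ln n})$ | $\min(w_k,K+1-k)$ | $\min(k^{1/8},\ln n)$ |
| $d\ge4$ | 2 | $k^{2/3}$ | $\min(w_k,K+1-k)$ | $k^{1/8}$ |

Let $A_k$ be the least integer that is at least $\zeta_k$ and has the parity of $k$. Since $\zeta$ is 1-Lipschitz, $|A_{k+1}-A_k|=1$. Also $A_k=1$ on $\mathcal Z$, and

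$$(1+\operatorname{dist}(k,\mathcal Z))^{1/2}\le A_k\le3w_k. \tag{A.6}$$

Define a design $H$ as follows. A tree vertex $v$ of height $k$ is replaced by the states $(v,u)$, with lanes $u\in\{1,\dots,A_k\}^p$. In one step, $v$ moves to its parent and the coordinates of $u$ move independently by $P_k$. Every state of height $k$ has rate

$$c_k=k\,b_k\,2^{-7\nu(k)/8}.$$

**Lemma A.5.** *The design $H$ satisfies $\tau\lesssim1$, $\sum_lA_l^{-p}\lesssim\gamma_d(n)$ and $\Psi\lesssim n^d\gamma_d(n)$.*

**Proof.** Since $\sum_{k<2^{m+1}}2^{7\nu(k)/8}\lesssim2^m$, we have $\tau\lesssim\sum_{2^m\le K}1/b_{2^m}\lesssim1$.

For $d\ge3$, the bound on $\sum_lA_l^{-p}$ follows from $A_l^{-p}\le w_l^{-p}+(K+1-l)^{-p}$. For $d=2$, (A.6) shows that each interval $[k,2k]$ contributes $O(\sqrt k)$, and we sum over dyadic $k$.

Put $\kappa_{kl}=\min_{k\le s\le l}c_s$. By construction,

$$\Psi\lesssim n^d\sum_{k\le l}k^{-d}R_{kl}^p\kappa_{kl}.$$

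Any $r$ consecutive positive integers include an $s$ with $2^{\nu(s)}>r/2$. Therefore

$$\kappa_{kl}\lesssim kb_k\min(l-k+1,k)^{-7/8}.$$

For $l<2k$, write $r=l-k+1$. Lemma A.4 and (A.6) give

$$\sum_{k\le l<2k}R_{kl}^p\kappa_{kl}\lesssim kb_kw_k^p\sum_{k\le l<2k}r^{-7/8}\Big(r^{-1/2}+(1+\operatorname{dist}(l,\mathcal Z))^{-1/4}\Big)\lesssim kb_kw_k^p.$$

The last step uses $x^{-7/8}y^{-1/4}\le x^{-9/8}+y^{-9/8}$ and the sparsity of $\mathcal Z$.

For $l\ge2k$, we have $\kappa_{kl}\lesssim k^{1/4}$ and $\theta\gtrsim k/w_k^2$. As $w_k\ge\sqrt k$, (A.5) gives $R_{kl}\lesssim w_k^2/(\sqrt kA_l)$. Combining the two ranges,

$$\frac{\Psi}{n^d}\lesssim\sum_{k\le K}k^{1-d}b_kw_k^p+\gamma_d(n)\sum_{k\le K}k^{1/4-d}\Big(\frac{w_k^2}{\sqrt k}\Big)^p.$$

The terms of the second sum are at most $k^{-5/4}$ in every case. The terms of the first are at most $n^{1/8}k^{-5/8}$ for $d=2$, at most $k^{-11/8}+\sqrt{\ln n}/k$ for $d=3$, and at most $k^{-37/24}$ for $d\ge4$. Hence the first sum is $O(\gamma_d(n))$. ∎

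A *layout* of $H$ places its states at distinct grid nodes. It represents each transition by a self-avoiding grid path of length $O(1)$, called a *route*, whose interior contains no placed state. We also require:

**(R)** Two routes with a common interior node $z$ coincide either from their start to $z$, or from $z$ to their end.

**Lemma A.6.** *Given a layout, the walk that traces the routes of $H$ defines a design on the set $\mathcal U$ of occupied nodes, with $\tau\lesssim1$ and $\Psi\lesssim n^d\gamma_d(n)$.*

**Proof.** If the union of two equivalence relations relates all pairs, then one of them does. By (R), the routes through an interior node $z$ therefore all share their initial part or all share their final part. In the first case, the past tells us only that the current route passes through $z$. In the second, the continuation to the next placed state is deterministic. The traced walk is thus Markov, and it is clearly acyclic.

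For a placed state $z$, let $k(z)$ be its height. For an interior node $z$, let $k(z)$ be the common starting height of the routes through it. Give $z$ the rate $c_{k(z)}$. Routes have bounded length, so $\tau\lesssim1$.

If $k(z')>k(z)$, then $h(z,z')\le\sum_{v,u}h_H(v,u)$. Here $v$ runs over the states of height $k(z)+1$ that share a route with $z$, and $u$ over those of height $k(z')$ that share a route with $z'$. Also $\kappa(z,z')\le\kappa_{k(z)+1,k(z')}$. Degrees and route lengths are bounded, so each sum has $O(1)$ terms and each pair $(v,u)$ occurs $O(1)$ times. These pairs $(z,z')$ contribute $O(\Psi_H)$.

If $k(z')=k(z)$ and $h(z,z')>0$, the two nodes lie on one route. Such pairs contribute at most a constant times the sum of all rates in $H$, which is the diagonal part of $\Psi_H$. Lemma A.5 now gives the claim. ∎

**Proof of Theorem 3.1.** We may assume $\Gamma(g)<\infty$. Take $f=L_{\mathcal G}^+e_i$, so that $(\Pi f)(i)=f^TL_{\mathcal G}f=[L_{\mathcal G}^+]_{ii}$. Cauchy–Schwarz in (A.4), together with (A.3), gives

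$$[L_{\mathcal G}^+]_{ii}\le\big(2T[L_{\mathcal G}^+]_{ii}\,E\delta_i^2(T)\big)^{1/2}+o(1).$$

Thus $\liminf TE\delta_i^2(T)\ge[L_{\mathcal G}^+]_{ii}/2$, and summing over $i$ proves the first bound. For the second, apply Lemma A.2 with $f_i=\operatorname{dist}(i,\cdot)$. Then $\rho=\bar D$ and $\nabla_{ij}\le1$, so $W=N$ is admissible. ∎

**Proof of Theorem 3.2.** (i) For $d=2$, use (2) and $\bar D=\Theta(n)$. For $d\ge4$, use (2) and $\operatorname{tr}L_{\mathcal G}^+\ge(N-1)/(2\Delta)$.

For $d=3$, take $f_i=\ln(1+\operatorname{dist}(i,\cdot))$. Then $\rho=\Theta(\ln n)$ and $\nabla_{ij}\le2/(1+\operatorname{dist}(i,j))$. There are $O((1+r)^2)$ nodes at distance $r$ from $j$, and $\nabla_{ij}>\varepsilon$ requires $1+r<2/\varepsilon$. Hence $W=O(1)$ is admissible, and Lemma A.2 gives $\Gamma(g)=\Omega(n^3(\ln n)^{3/2})$.

(ii) Let $n$ be large. By Lemma A.3, it suffices to construct a design on the whole grid with $\tau\lesssim1$ and $\Psi\lesssim n^d\gamma_d(n)$. We will choose a tree and lay out $H$, and then extend the design from $\mathcal U$ as follows.

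Let $D(z)=\operatorname{dist}(z,\mathcal U)$. Each $z\notin\mathcal U$ moves to a fixed neighbor with smaller $D$, and eventually enters $\mathcal U$ at a node $\bar z$. Nodes with $D=1$ receive rate 1. Consequently, the contribution of a starting node $z\notin\mathcal U$ to $\Psi$ is at most

$$D(z)c_z+\mathcal E(\bar z),\qquad\text{where }\ \mathcal E(y)=\sum_{j\in\mathcal U}h(y,j)^2. \tag{A.7}$$

*Case $d\ge3$: the tree.* Let $M$ be an integer, chosen below with $2^M=\Theta(n)$. For $1\le m\le M$, let $\mathcal Y_m$ be the set of integer points of $(0,2^{M+1})^d$ whose coordinates all have valuation $\nu=m$. For $m<M$, each point of $\mathcal Y_m$ differs by $\pm2^m$ in every coordinate from exactly one point of $\mathcal Y_{m+1}$. Join the two by the lattice path that changes the coordinates in the order $1,\dots,d$.

Regard the interiors of these paths as disjoint. This gives an abstract tree with a position map $\varphi$. The points of $\mathcal Y_m$ have height $1+d(2^m-2)$, and $|\mathcal Y_m|=2^{(M-m)d}$, so the tree has the required properties.

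Fix linearly independent vectors $\lambda_1,\dots,\lambda_p$ in the lattice

$$\Lambda=\Big\{x\in\mathbb Z^d:\sum_j4^jx_j=\sum_j16^jx_j=0\Big\},$$

which has rank $d-2\ge p$. Put $\varphi(v,u)=\varphi(v)+\sum_su_s\lambda_s$. Under $\varphi$, every transition of $H$ has $\ell^\infty$-length at most a constant $r_0$.

A path from $\mathcal Y_m$ stays at distance at least $2^m$ from the boundary of the cube. Its lane offsets are $O(w_k)$ with $k\le d2^{m+1}$, hence at most $2^m+O(1)$ for large $n$. So $\varphi(H)$ lies in a lattice cube with $S=2^{M+1}+O(1)$ points per side.

We claim that each point has $O(1)$ preimages under $\varphi$. Suppose $z=\varphi(v,u)$, where $v$ lies on a segment of direction $i$ in a path from $\mathcal Y_m$. The functional

$$\psi_i(x)=\sum_{j\ne i}4^j(4^j-4^i)x_j$$

vanishes on $\Lambda$, so $\psi_i(z)=\psi_i(\varphi(v))$. Its coefficients have valuations $2j+2\min(i,j)$, which increase by at least 2 with $j$. The coordinates $\varphi(v)_j$, $j\ne i$, have valuation $m$ or $m+1$. The first term therefore has strictly the smallest valuation, and $z$ and $i$ determine $m$ up to two choices.

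Since $z$ is within $O(2^m)$ of the start of the path, there are then $O(1)$ choices for the path. On its segment of direction $i$, the linear independence of $e_i,\lambda_1,\dots,\lambda_p$ determines $(v,u)$. This proves the claim.

*Case $d\ge3$: the layout.* By the claim, a greedy coloring assigns colors $\chi\in\{0,\dots,q-1\}$, with $q=O(1)$, so that distinct states whose images are within $\ell^\infty$-distance $2r_0$ have different colors. Take $M$ maximal with $qS\le n$, and translate $\varphi$ into $\{0,\dots,S-1\}^d$. Place each state $u$ of $H$ at the grid node

$$\hat u=\lfloor(n/S)\varphi(u)\rfloor+\chi(u)\mathbf 1 .$$

Since $q\le n/S=O(1)$, this placement is injective and preserves strict inequalities between coordinates of $\varphi$. States of different colors differ in every coordinate.

Route each transition $u\to v$ by changing the coordinates in order. Its $s$th segment consists of points of the form

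$$(\hat v_1,\dots,\hat v_{s-1},*,\hat u_{s+1},\dots,\hat u_d).$$

Every such point shares a coordinate with $\hat u$ or $\hat v$. By the coloring, no other placed state lies on the route.

Suppose that segment $s$ of $u\to v$ meets segment $s'\ge s$ of $u'\to v'$ at $z$. The images of the four states are within $2r_0$ of each other, so any two of these states that share a placed coordinate are equal.

- If $s'<d$, the last coordinate gives $u=u'$.
- If $s>1$, the first coordinate gives $v=v'$.
- If $s=1$ and $s'=d$, the second coordinate gives $u=v'$, because $d\ge3$. Then $z=\hat u$, which is not an interior node.

The part of a route between two of its points is determined by those points, so (R) holds.

Every grid node is within $O(1)$ of a placed leaf, so $D=O(1)$. Give all nodes outside $\mathcal U$ rate 1. Then $\tau\lesssim1$, and the sum of (A.7) is $O(n^d+\sum_{y\in\mathcal U}\mathcal E(y))$. Since $\kappa\ge1/\tau$, Lemma A.6 bounds this by $O(n^d\gamma_d(n))$.

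*Case $d=2$: the tree.* Start with the largest multiple $s$ of 8 such that $2s+1\le n$. While $s\ge100$, replace it by the largest multiple $s'$ of 8 such that $s-2s'\ge\sqrt s$. List the resulting numbers as $s_0<\dots<s_M$. They satisfy $33<s_0<100$ and $2s_{m-1}\le s_m\le3s_{m-1}$.

A square of level $m$ has half-side $s_m$. Fix a square of level $M$ in the grid. Recursively, put four squares of level $m-1$ in the corners of each square of level $m\ge1$. In coordinates centered on the larger square, their centers are $(\pm\ell,\pm\ell)$, with $\ell=s_m-s_{m-1}$. They avoid the corridors $|x|<\sqrt{s_m}$ and $|y|<\sqrt{s_m}$.

Join each of these centers by a horizontal segment to the nearer of $(0,\pm\ell)$, and join these two points by vertical segments to $(0,0)$. Place a tree vertex every four units along each segment.

The center of a square of level $m$ has height $1+(s_m-s_0)/2\le s_m$. Let $\mathcal Z$ be the set of heights of segment ends. These heights are odd, and they grow geometrically with bounded ratios. There are $O(n^2/s_m^2)$ squares of level $m$, so the tree has the required properties.

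*Case $d=2$: the layout.* Place lane $u$ of a vertex of height $k$ at offset $2u-A_k-1$, perpendicular to its segment. Each transition changes the offset by $\pm1$. Route it two steps forward, one step sideways and two steps forward. Offsets at consecutive heights have opposite parities, so (R) holds along each segment.

Call the nodes used along a segment its *ribbon*. At distance $x\ge1$ from either end of the segment, the absolute offset is at most $(x+2)/4<x$. At level $m$ it is also less than

$$\sqrt{1+\ell/8}+1\le\sqrt{s_{m-1}}.$$

We show by induction that the ribbons of a square of level $m$ and its descendants lie in that square, meet only at common ends, and avoid the set $|y|<\min(|x|,\sqrt{s_m})$. This is trivial for $m=0$. For $m\ge1$, the two offset bounds give the following.

- Each new horizontal ribbon leaves its subsquare through the set kept free by the induction hypothesis. It avoids the other subsquares and the horizontal corridor.
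- The vertical ribbons lie in the vertical corridor and satisfy $|x|<|y|$ away from the center.
- New ribbons with a common end lie in disjoint cones at that end. Those without a common end are separated by the horizontal axis.

This completes the induction, and we have a layout.

*Case $d=2$: the remaining nodes.* The union of the squares of level 0 is a product set. In each coordinate, its complement consists of a bounded margin and, for each $m\ge1$, of $O(n/s_m)$ gaps of length $O(\sqrt{s_m})$. Hence

$$D(z)\lesssim\sqrt n,\qquad \#\{z:D(z)\ge r\}\lesssim n^2/r\quad(r\ge1). \tag{A.8}$$

Give nodes with $D\ge2$ the rate $n^{1/4}D^{1/2}$. By (A.8), we still have $\tau\lesssim1$, and

$$\sum_{z\notin\mathcal U}D(z)c_z\le n^{1/4}\sum_zD(z)^{3/2}\lesssim n^{5/2}.$$

A walk from $y\in\mathcal U$ reaches a placed state with height in $\mathcal Z$ within $O(k(y))$ steps. These steps contribute $O(k(y))$ to $\mathcal E(y)$, because $h^2\le h$. That height has a single lane, so the walk is uniform on the lanes from then on. Thus

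$$\mathcal E(y)\lesssim k(y)+\sum_lA_l^{-1}\lesssim k(y)+\sqrt n.$$

If $k(\bar z)\ge k$, then either $D(z)\ge\sqrt k$, or $z$ is within $\sqrt k$ of a ribbon whose level satisfies $s_m\ge k$. By (A.8), the number of such $z$ is at most a constant times

$$\frac{n^2}{\sqrt k}+\sum_{m:\,s_m\ge k}\frac{n^2}{s_m^2}\,s_m^{3/2}\lesssim\frac{n^2}{\sqrt k}.$$

Summing over $k\le K$ gives $\sum_zk(\bar z)\lesssim n^{5/2}$. The sum of (A.7) is therefore $O(n^{5/2})$, and Lemma A.6 completes the proof. ∎

**Proof of Theorem 3.3.** (i) We may assume $\Gamma(g)<F<\infty$. Let $L$ be the Laplacian of $[a_{ij}]$, and let $\xi\perp\mathbf 1$ be a unit eigenvector for its second smallest eigenvalue $\lambda_2$. For large $T$, (A.1) gives

$$F/T\ge\xi^TV(t_0)\xi\prod_{t_0\le t<T}(1-\lambda_2a(t))^2.$$

By Lemma A.1, $\xi^TV(t_0)\xi>0$ and $\lambda_2a(t)\le C(t)\to0$. Taking $t_0$ large, we obtain $3\lambda_2\sum_{t<T}a(t)\ge\ln T-O(1)$. Since $C(t)=a(t)\operatorname{tr}L$, (A.2) gives $F\ge\operatorname{tr}L/(36\Delta\lambda_2)$.

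The Rayleigh quotient of the centered first coordinate gives $\lambda_2\le6\operatorname{tr}L/(n^d(n^2-1))$. Use $\Delta\le2d$ and let $F\downarrow\Gamma(g)$.

(ii) The lower bound follows from (2). For the upper bound, number the nodes $1,\dots,n$. Let the walk move from $k$ to $k+1$, with root $n$ and rates $c_k=2^{-\nu(k)}$. Then $\tau\lesssim n\ln n$ and $\kappa(k,l)\le2/(l-k+1)$, so $\Psi\lesssim n\ln n$. Apply Lemma A.3. ∎
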